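# Imitation Learning from a Supervisor Trained on the Learner's Data: Tight $N/\mathrm{polylog}\,N$ Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regret guarantees for imitating a converging supervisor take the supervisor's convergence as given. In the motivating application, however, the supervisor is refit to all the data the learner has collected, so its convergence depends on the learner. We determine the best possible regret against the last supervisor in this closed loop. With $d\ge2$ policy parameters, the optimal guarantee holding at all rounds $N$ is $\Theta(N/(\log N)^{2/d})$. At a horizon known in advance it is $\Theta(N/(\log N)^{2/(d-1)})$. The upper bounds need neither convergence nor a stability condition. The lower bounds apply to every learner, on a realizable quadratic problem that satisfies the existing stability condition. We also show that any learner with a uniform $o(N)$ guarantee must prevent some supervisor from converging.

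**Keywords:** Imitation Learning, Online Learning, Lower Bounds

## 1 Introduction

Slow model-based controllers are often distilled into fast policies by imitation. When the dynamics are unknown, the controller is trained alongside the policy and its labels change over time. Balakrishna et al. [1] analyze this situation by scoring the learner's entire history against the last supervisor $\psi_N$. They obtain $o(N)$ static regret, and $o(N)$ dynamic regret under a stability condition, provided that the labels are Cauchy:

$$\sup_s\|\psi_i(s)-\psi_N(s)\|\le f_i\quad\text{for all }N>i,\qquad f_i\to0. \tag{1}$$

Their practical algorithm trains a PETS supervisor [3] on the transitions gathered by the learner. For such a supervisor, both the validity of (1) and the rate $f_i$ are outcomes of learning.

This paper asks how far the guarantees can be improved once this feedback is part of the model. Two effects make the problem hard. First, after $N$ rounds a new rollout changes the supervisor's training distribution by only $O(1/N)$, so the learner can run only about $\log N$ distinct experiments on the supervisor. Second, every change in the supervisor rescores all earlier rounds, so exploration can spoil a history that had low regret.

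Our main contribution is a pair of matching upper and lower bounds. Condition (1) and the stability condition can both be removed. In contrast, $o(N)$ cannot be improved to $O(N^{1-c})$ for any $c>0$, even when the supervisor is an exact Lipschitz function of its training distribution. The optimal power of $\log N$ depends on whether the horizon is known. Finally, a learner that always makes (1) hold has no uniform sublinear guarantee.

## 2 Related Work

For a fixed supervisor, DAgger [2] has sublinear static regret. Cheng and Boots [5] give tight polynomial rates for its last policy under a stability condition, and Lee et al. [6] study dynamic regret. Cheng et al. [7] show that sublinear dynamic regret is equivalent to solving a fixed-point problem when the loss depends only on the current policy, and observe that grid search then suffices. The closest work is [1], which lets the supervisor change, as in dual policy iteration [4], but proves no lower bound.

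Performative prediction [8] studies similar feedback. Recent results include PPAD-hardness just above the contraction threshold [9] and stability of mixtures produced by no-regret algorithms [10]. Both concern environments that respond to the current model. Brown et al. [11] allow a state that forgets the past geometrically, and redeploy a model until that state settles. We borrow this device. Dynamics driven by the frequencies of all past actions arise in misspecified Bayesian learning [12], where the question is the limiting behavior of a given rule. We know of no earlier minimax regret rate for this kind of feedback.

Our known-horizon bounds build on the query complexity of Brouwer fixed points. We use the divide-and-conquer method of [13, 14] and the randomized lower bound of Chen and Teng [15]. Our anytime algorithm follows nested regions of nonzero degree, an idea used in computable analysis by Brattka et al. [16], and handles constraints with Robinson's normal map [17].

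## 3 Aggregating Supervisors and Preliminaries

### 3.1 On-Policy Imitation Learning

We use the setting of [1]. Deterministic policies $\pi_\theta:\mathcal S\to\mathcal A$ are indexed by a convex compact set $\Theta\subset\mathbb R^d$ of diameter at most $D$. Let $p_\theta$ be the law of the states $(s_1,\dots,s_T)$ under $\pi_\theta$. For a controller $\psi:\mathcal S\to\mathcal A$, set

$$L(\theta;\theta',\psi)=\mathbb E_{p_{\theta'}}\Big[\frac1T\sum_{t=1}^T\|\pi_\theta(s_t)-\psi(s_t)\|^2\Big].$$

In round $i$ the learner deploys $\theta_i$ and receives the loss $l_i(\cdot,\psi_i)$, where $l_i(\theta,\psi)=L(\theta;\theta_i,\psi)$. Gradients are taken in the first argument, $\|\psi\|_\infty=\sup_s\|\psi(s)\|$, and logarithms are in base 2.

**Definition 3.1. Regret against the last supervisor [1]:**

$$\mathrm{Regret}^S_N=\sum_{i\le N}l_i(\theta_i,\psi_N)-\min_{\theta}\sum_{i\le N}l_i(\theta,\psi_N),\qquad \mathrm{Regret}^D_N=\sum_{i\le N}\Big[l_i(\theta_i,\psi_N)-\min_\theta l_i(\theta,\psi_N)\Big].$$

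The static regret $\mathrm{Regret}^S_N$ is at most the dynamic regret $\mathrm{Regret}^D_N$. The next three assumptions all appear in [1].

**Assumption 3.1. Curvature:** Each $L(\cdot;\theta',\psi)$ is $\alpha$-strongly convex and $\gamma$-smooth.

**Assumption 3.2. Boundedness:** $\|\nabla_\theta\pi_\theta(s)\|\le G$, and $\mathcal A$ has diameter at most $\delta$.

**Assumption 3.3. Continuity:** $\|p_\theta-p_{\theta'}\|_1\le\eta\|\theta-\theta'\|$.

We do not impose the stability condition $\alpha>4G\eta\sup_{a\in\mathcal A}\|a\|$ of [1].

### 3.2 Aggregating Supervisors

Let $\bar p_i=\frac1i\sum_{k\le i}p_{\theta_k}$ be the distribution of the data collected so far.

**Definition 3.2. Aggregating supervisor:** There is a map $\Psi$, unknown to the learner, from mixtures of the laws $p_\theta$ to controllers, such that

$$\|\Psi(p)-\Psi(q)\|_\infty\le\Lambda\|p-q\|_1,\qquad \|\psi_i-\Psi(\bar p_i)\|_\infty\le i^{-1/2}.$$

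The map $\Psi$ represents fitting a model and planning with it. The term $i^{-1/2}$ allows for estimation and planning error. If the learner's policies converge, such a supervisor satisfies (1).

### 3.3 A Benchmark Problem

All our lower bounds use one MDP, which the learner knows. Let $\Theta=\mathcal A=[0,1]^d$, $\pi_\theta\equiv\theta$ and $T=2$. The states are $s_1=0$ and $s_2=a_1+\xi$, where $\xi$ is uniform on $[-4d,4d]^d$. The assumptions hold with $\alpha=\gamma=2$, $G=1$, $\delta=D=\sqrt d$ and $\eta=1/(4\sqrt d)$. The stability condition holds too, since it reads $2>1$.

Labels will not depend on the state, so each $\psi_i$ is a point of $\Theta$ and lies in the policy class. Write $m(p)=\mathbb E_p s_2$ and $m_N=m(\bar p_N)=\frac1N\sum_{i\le N}\theta_i$. Both regrets then equal

$$R_N=\sum_{i\le N}\|\theta_i-\psi_N\|^2=N\|m_N-\psi_N\|^2+V_N,\qquad V_N=\sum_{i\le N}\|\theta_i-m_N\|^2. \tag{2}$$

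**Definition 3.3. Mean-based supervisor:** An aggregating supervisor on the benchmark with $\Psi(p)=F(m(p))$ for some $F:\Theta\to\Theta$. Its *gain* is the Lipschitz constant of $F$.

Since $\|s_2\|\le5d^2$, the map $m$ is $5d^2$-Lipschitz. Every supervisor in our lower bounds has $\Lambda\le26d^2$.

## 4 Regret Analysis

Throughout, $C$ depends only on $d,D,\alpha,\gamma,G,\delta,\eta,\Lambda$, which the learner knows. We fix an arbitrary $\kappa\in(0,1]$, and $c>0$ depends only on $d$ and $\kappa$. Our algorithms use only the gradients $\nabla l_i(\theta_i,\psi_i)$. The lower bounds allow randomized learners that observe $\psi_i$ in full. Proofs are in the supplementary material.

### 4.1 Regret at Every Round

We first remove the convergence and stability conditions.

**Theorem 4.1.** *Under Assumptions 3.1–3.3, there is a deterministic learner such that, for every aggregating supervisor and all $N\ge2$,*

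$$\mathrm{Regret}^D_N\le \frac{CN}{(\log N)^{2/d}}.$$

The learner takes one step on a grid each time the dataset doubles. It stays inside a connected region of nearly self-consistent policies, chosen so that the region must contain an exactly self-consistent one. The next result shows that this slow search is optimal.

**Theorem 4.2.** *Let $d\ge2$. For every learner, every $N_0\ge2$ and every sequence $a_N\to0$, there is a mean-based supervisor of gain at most $1+\kappa$ with the following properties.*

*(a) With probability at least $1/2$, $R_N\ge cN/(\log N)^{2/d}$ for some $N\ge N_0$.*

*(b) Almost surely, $R_N\ge a_NN/(\log N)^{2/d}$ for infinitely many $N$.*

*(c) The labels satisfy $\|\psi_i-F(m_i)\|\le2^{-i}$, and (1) holds on every run with $R_N=o(N)$.*

Part (a) matches Theorem 4.1, and part (b) gives a lower bound on a single fixed instance. By part (c), every no-regret run on this instance satisfies the hypotheses of [1], and the supervisor's own error is exponentially small. The slow rate is caused by the feedback.

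### 4.2 Regret at a Known Horizon

A learner that is scored only at round $N$ can explore freely at the start. This improves the exponent of the logarithm and nothing more.

**Theorem 4.3.** *Let $d\ge2$, and let the learner know $N\ge2$.*

*(a) Under Assumptions 3.1–3.3, a deterministic learner achieves $\mathrm{Regret}^D_N\le CN/(\log N)^{2/(d-1)}$ against every aggregating supervisor.*

*(b) For every learner, some aggregating supervisor on the benchmark forces $R_N\ge cN/(\log N)^{2/(d-1)}$ with probability at least $1/2$.*

*(c) If $d\ge3$, then for every learner some mean-based supervisor of gain at most $1+\kappa$ forces $R_N\ge cN/(\log N)^{2/(d-2)}$ with probability at least $1/2$.*

*In (b) and (c), $\psi_i=\Psi(\bar p_i)$ exactly.*

Average regret $\varepsilon$ therefore takes $\exp(\Theta(\varepsilon^{-(d-1)/2}))$ rounds in the worst case. Comparing with Theorem 4.2 shows that no doubling trick can turn the known-horizon rate into a guarantee at every round.

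### 4.3 Convergence of the Supervisor

One might hope to design a learner that enforces (1) and then apply the reduction of [1]. This cannot give a uniform rate.

**Theorem 4.4.** *Let $d\ge1$, $\omega(N)=o(N)$ and $q\in[0,1)$. Suppose that against every mean-based supervisor of gain at most $1+\kappa$, a learner satisfies*

$$\Pr[R_N\le\omega(N)\text{ for all }N]\ge1-q .$$

*Then against the supervisor $\psi_i=m_i$, the labels converge with probability at most $q$.*

In particular, a deterministic learner with such a guarantee makes (1) fail on this supervisor, although every constant policy has zero regret against it.

## 5 Aggregating Supervisors in Model-Based Control

A mean-based supervisor is a small certainty-equivalent planner. It fits a constant prediction of $s_2$ by least squares, obtains $m_i$, and chooses the action $a$ that maximizes the reward $-\|a-F(s)\|^2$ at the predicted state $s=m_i$. Its model is misspecified, which is why the fit depends on the learner's behavior.

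Standard arguments show that the hardness needs both strong feedback and long memory. Part (a) below follows the style of [5], and part (b) is the grid search of [7].

**Proposition 5.1.** *(a) Against a mean-based supervisor of gain at most $\rho\in(0,1)$, the greedy rule $\theta_{i+1}=\psi_i$ has $R_N=O(N^\rho)$.*

*(b) If $\bar p_i$ is replaced by $p_{\theta_i}$ in Definition 3.2 and $d\ge2$, dynamic regret $O(N^{d/(d+2)})$ is achievable at a known horizon.*

Thus the gain $1+\kappa$ in our lower bounds cannot be replaced by any constant below 1.

## 6 Conclusion

When the supervisor is trained on all of the learner's data, sublinear regret against its final labels needs no convergence assumption, but the best possible saving over linear regret is a power of $\log N$. We found this power exactly for $d\ge2$, with and without knowledge of the horizon. These are worst-case results in fixed dimension, and they do not predict the behavior of PETS on a particular task. We have not determined the rates for $d=1$ or for gain exactly 1. For a randomized learner judged by its expected regret at each $N$ separately, our results place the exponent between $2/d$ and $2/(d-1)$.

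# Supplementary Material

## A Upper Bounds

### A.1 Reduction to a Slow Walk

Translate so that $0\in\Theta$, and let $\Pi$ be the Euclidean projection onto $\Theta$. Define

$$g(\theta)=\nabla L(\theta;\theta,\Psi(p_\theta)),\qquad \Phi(x)=g(\Pi x)+x-\Pi x\quad(x\in\mathbb R^d).$$

The gradient $\nabla L$ is the expectation of $\frac2T\sum_t\nabla\pi_\theta(s_t)^\top(\pi_\theta(s_t)-\psi(s_t))$. This vector has norm at most $2G\delta$ and is $2G$-Lipschitz in $\psi$. Hence $\Phi$ is $K$-Lipschitz with $K=1+\gamma+2G\eta(\delta+\Lambda)$. Also $\|\Phi(x)-x\|\le w/2$, where $w=2(2G\delta+D)$.

We use the Brouwer degree $\deg(\Phi,U)$ on the interior of a finite union of cubes $U$ whose boundary contains no zero of $\Phi$. We need these facts [18, Ch. 1]:

- The degree depends only on the boundary values. It is unchanged by a perturbation that is pointwise smaller than $\|\Phi\|$ on $\partial U$.
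- It is additive over subregions whose interiors are disjoint and contain all the zeros.
- If it is nonzero, then $U$ contains a zero.

On the boundary of $U_0=[-w,w]^d$ we have $\|\Phi\|\ge w/2$. Comparison with the identity gives $\deg(\Phi,U_0)=1$.

Suppose $\theta_i=\Pi x$. Then $\langle x-\Pi x,\theta_i-\theta\rangle\ge0$ for all $\theta\in\Theta$, so strong convexity gives

$$l_i(\theta_i,\psi_N)-l_i(\theta,\psi_N)\le\langle\nabla l_i(\theta_i,\psi_N)+x-\Pi x,\ \theta_i-\theta\rangle-\tfrac\alpha2\|\theta_i-\theta\|^2 .$$

Maximizing the right side over $\theta\in\mathbb R^d$,

$$l_i(\theta_i,\psi_N)-\min_\theta l_i(\theta,\psi_N)\le\frac1{2\alpha}\big(\|\Phi(x)\|+2G\|\psi_N-\Psi(p_{\theta_i})\|_\infty\big)^2. \tag{3}$$

By Definition 3.2 and Assumption 3.3, for every $\theta\in\Theta$,

$$\|\psi_N-\Psi(p_\theta)\|_\infty\le N^{-1/2}+\frac{\Lambda\eta}N\sum_{k\le N}\|\theta_k-\theta\|. \tag{4}$$

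*Block* $b\ge1$ consists of rounds $2^{b-1},\dots,2^b-1$. The learner picks a point $x_b$ and plays $\Pi x_b$ throughout the block. In its last round $n$, the learner records the *reading*

$$y_b=\nabla l_n(\theta_n,\psi_n)+x_b-\Pi x_b .$$

Put $C_1=2G\max(1,\Lambda\eta)$, $e_1=1$ and $e_{b+1}=e_b/\sqrt2+\|x_{b+1}-x_b\|$.

**Lemma A.1.** *We have $\|y_b-\Phi(x_b)\|\le C_1e_b$. For every $N$ in block $b$,*

$$\sqrt{2\alpha\,\mathrm{Regret}^D_N/N}\le\sum_{a\le b}2^{(a-b)/2}\|\Phi(x_a)\|+2C_1e_b .$$

*Proof.* For $k\le N$ we have $\|\theta_k-\Pi x_b\|\le\sum_{a<b}\|x_{a+1}-x_a\|\,\mathbf 1[k<2^a]$. Since $N\ge2^{b-1}$, Minkowski's inequality gives

$$N^{-1/2}+\Big(\frac1N\sum_{k\le N}\|\theta_k-\Pi x_b\|^2\Big)^{1/2}\le2^{(1-b)/2}+\sum_{a<b}2^{(a-b+1)/2}\|x_{a+1}-x_a\|=e_b .$$

By (4), $2G\|\psi_N-\Psi(p_{\Pi x_b})\|_\infty\le C_1e_b$, which proves the first claim.

For a round $i\le N$ in block $a$, the quantity squared in (3) is therefore at most $\|\Phi(x_a)\|+C_1e_b+C_1\|\theta_i-\Pi x_b\|$. Take the root mean square over $i\le N$, using that block $a$ contains at most a fraction $2^{a-b}$ of these rounds. ∎

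If $e_b\le4h$ and the next step has length at most $h$, then $e_{b+1}\le4h$. A walk along the edges of a grid of mesh $h$, one edge per block, thus preserves this bound. Put $A=4C_1+K\sqrt d$. A reading $y$ taken at a vertex during such a walk satisfies

$$\|y-\Phi(x)\|\le Ah\quad\text{for every }x\text{ in a grid cube with that vertex.} \tag{5}$$

Consequently the multilinear interpolant $\hat\Phi$ of the readings, one per vertex, is within $Ah$ of $\Phi$ on every cube or face whose vertices have been read.

### A.2 Proof of Theorem 4.1

Choose a mesh $h_0$ dividing $2w$ with $Ah_0<w/2$, and let $h_j=2^{-j}h_0$. The learner maintains a connected union $U_j$ of closed grid cubes of mesh $h_j$ such that

$$\|\Phi\|>Ah_j\ \text{ on }\partial U_j,\qquad\deg(\Phi,U_j)\ne0. \tag{6}$$

This holds for $U_0$. In stage 0 the learner waits at a corner of $U_0$ until $e_b\le4h_0$. Stage $j\ge1$ proceeds as follows.

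1. Wait for two blocks, so that $e_b\le4h_j$.
2. Read every vertex of mesh $h_j$ in $U_{j-1}$, by a depth-first walk along grid edges in $U_{j-1}$.
3. Keep each cube of mesh $h_j$ in $U_{j-1}$ that has a vertex whose reading has norm at most $2Ah_j$. Discard the others.
4. Let $U_j$ be a connected component of the union of kept cubes with $\deg(\hat\Phi,U_j)\ne0$. Walk inside $U_{j-1}$ to a vertex of $U_j$.

The walks exist because intersecting grid cubes share a vertex. By (5), $\|\Phi\|\le3Ah_j$ on kept cubes and $\|\Phi\|>Ah_j$ on discarded cubes.

We check that step 4 is possible. A boundary point of a component lies in $\partial U_{j-1}$ or in a discarded cube. There $\|\Phi\|>Ah_j\ge\|\hat\Phi-\Phi\|$, so $\hat\Phi$ and $\Phi$ have the same degree on each component. All zeros of $\Phi$ in $U_{j-1}$ lie in the interiors of the components, so these degrees sum to $\deg(\Phi,U_{j-1})\neq0$. One of them is nonzero, and (6) is preserved.

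Stage $j$ lasts $O(h_j^{-d})$ blocks. Summing the geometric series, a block $b$ of stage $j$ satisfies $b=O(h_j^{-d})$, so $h_j=O(b^{-1/d})$. In that block $e_b\le8h_j$. If $j\ge2$, then also $\|\Phi(x_b)\|\le6Ah_j$, because $x_b\in U_{j-1}$. Stages 0 and 1 occupy a bounded number of blocks.

Hence $e_b$ and $\|\Phi(x_b)\|$ are $O(b^{-1/d})$ for all $b$. Since $\sum_{a\le b}2^{(a-b)/2}a^{-1/d}=O(b^{-1/d})$ and $b>\log N$, Lemma A.1 proves the theorem. ∎

### A.3 Proof of Theorem 4.3(a)

Let $h=2w/n$, where $n$ is a power of two. Wait at a corner of $U_0$ for $O(\log n)$ blocks, until $e_b\le4h$. Then maintain a cube $Q$ of nonzero degree, starting from $U_0$.

If $Q$ has side $kh$ with $k\ge2$, split it into $2^d$ equal children. Read all grid vertices on their boundaries. Since $d\ge2$, these vertices form a connected graph, of size $O(k^{d-1})$.

If some reading has norm at most $2Ah$, stop and call its vertex $x^*$. Otherwise (5) gives $\|\Phi\|>Ah$ on the children's boundaries. The interpolant then determines their degrees, which sum to $\deg(\Phi,Q)$. Walk to a corner of a child of nonzero degree and continue with that child. If the side reaches $h$, the cube contains a zero, and we take any of its vertices as $x^*$.

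In both cases $\|\Phi(x^*)\|\le3Ah$, and the search uses $O(n^{d-1})$ blocks. Choose the largest $n$ for which this bound is at most $\frac12\log N$. Then $h=O((\log N)^{-1/(d-1)})$. The search takes at most $\sqrt N$ rounds, each with regret at most $\delta^2$.

Play $\theta^*=\Pi x^*$ in all remaining rounds. By (4), $\|\psi_N-\Psi(p_{\theta^*})\|_\infty\le(1+\Lambda\eta D)N^{-1/2}$. By (3), the total regret is $O(\sqrt N+Nh^2)$. Bounded values of $N$ are absorbed into $C$. ∎

## B Lower Bounds at Every Round

### B.1 Ring Supervisors

We hide the only fixed point of $F$ inside small nested rings on which $\|F(x)-x\|$ is comparatively large. A learner that has not found a ring early must cross it late.

Let $\mathbb B(z,r)$ be the closed ball. Let $z_0$ be the center of $\Theta$ and $r_0=1/2$. A *ring supervisor* is specified by points $z_j$, radii $r_j>0$ and increasing integers $N_j$, for $j\ge1$, with

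$$\|z_j-z_{j-1}\|\le r_{j-1}/2,\qquad r_j\le r_{j-1}/6,\qquad N_j\ge40\sqrt d/(\kappa r_j). \tag{7}$$

Thus $\mathbb B(z_j,3r_j)\subset\mathbb B(z_{j-1},r_{j-1})$, and these balls shrink to a point $z_\infty$. Writing $t=\|x-z_j\|$, define

$$v_j(x)=\frac\kappa2\big(r_j-|t-2r_j|\big)_+\frac{z_j-x}t,\qquad u_j(x)=\varepsilon_j(t-r_j)_+\frac{z_j-x}t,\qquad \varepsilon_j=\frac{\kappa\,2^{-N_j-j-1}}{\sqrt d}.$$

Both fields are zero for $t\le r_j$. Set

$$F(x)=x+\sum_j\big(v_j(x)+u_j(x)\big),\qquad \psi_i=F(m_i)-\sum_{j:\,N_j\ge i}u_j(m_i).$$

**Lemma B.1.**

*(i) This is a mean-based supervisor of gain at most $1+\kappa$, and $\|\psi_i-F(m_i)\|\le2^{-i}$.*

*(ii) If $i\le N_j$ and $\|m_i-z_j\|>3r_j$, then $\psi_i$ is unchanged by deleting all levels $k\ge j$.*

*(iii) If $R_N=o(N)$, then $m_N$ and $\psi_N$ converge to $z_\infty$. If also $\|m_{N_j}-z_j\|>3r_j$, then $R_N\ge(\kappa r_j/40)^2N$ for some $N>N_j$.*

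*Proof.* (i) A radial field of magnitude $\phi(t)$ has derivative of norm $\max(|\phi'|,\phi/t)$ almost everywhere. So $v_j$ is $\kappa/2$-Lipschitz and $u_j$ is $\varepsilon_j$-Lipschitz. The fields $v_j$ are nonzero on disjoint annuli, and $\sum_j\varepsilon_j\le\kappa/2$. This proves the bound on the gain.

Both $F(x)$ and the label at $m_i=x$ have the form $x+\sum_jc_j(z_j-x)$ with $c_j\ge0$ and $\sum_jc_j\le\kappa/4+\kappa/2<1$. Hence they lie in $\Theta$. The label error is at most $\sum_{j:N_j\ge i}\varepsilon_j\sqrt d\le2^{-i}\le i^{-1/2}$.

(ii) For $k\ge j$, the field $v_k$ vanishes at $m_i$, and $u_k$ is omitted from the label.

(iii) Since $\|z_\infty-z_j\|\le r_j$, whenever $t=\|x-z_j\|>r_j$ we have

$$\langle z_j-x,\ z_\infty-x\rangle\ge t(t-r_j)>0 .$$

So every nonzero term of $F(x)-x$ has positive inner product with $z_\infty-x$. If $x\ne z_\infty$, some $u_j(x)$ is nonzero, and therefore $F(x)\ne x$.

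By (2), $R_N=o(N)$ implies $\|m_N-F(m_N)\|\to0$. Compactness gives $m_N\to z_\infty$, and then $\psi_N\to z_\infty$.

Now let $N$ be the first round after $N_j$ with $t=\|m_N-z_j\|\le5r_j/2$. Since $\|m_N-m_{N-1}\|\le\sqrt d/N\le r_j$, we have $t>3r_j/2$. Project $F(m_N)-m_N$ onto $z_\infty-m_N$ and keep only the term $v_j$:

$$\|F(m_N)-m_N\|\ge\frac{\kappa r_j}4\cdot\frac{t-r_j}{t+r_j}\ge\frac{\kappa r_j}{20}.$$

The label error is at most $2^{-N}\le\kappa r_j/40$ by (7). Equation (2) completes the proof. ∎

The next lemma says that low regret limits how far the learner can search. Let $\ell_N=\sum_{i<N}\|m_{i+1}-m_i\|$.

**Lemma B.2.** *Let $d\ge2$ and $N_0\ge2$. If $R_N\le N/(\log N)^{2/d}$ for all $N\ge N_0$, then $\ell_{2^B}\le\sqrt d\log N_0+2B^{1-1/d}$ for every integer $B\ge1$.*

*Proof.* The variance update identity is $V_{i+1}-V_i=i(i+1)\|m_{i+1}-m_i\|^2$. For $M=2^b$, Cauchy–Schwarz and (2) give

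$$\sum_{i=M/2}^{M-1}\|m_{i+1}-m_i\|\le\Big(V_M\sum_{i=M/2}^{M-1}\frac1{i(i+1)}\Big)^{1/2}\le\sqrt{R_M/M}.$$

The right side is always at most $\sqrt d$, and it is at most $b^{-1/d}$ when $M\ge N_0$. Sum over $b\le B$, using $\sum_{b\le B}b^{-1/d}\le2B^{1-1/d}$. ∎

### B.2 Proof of Theorem 4.2

We choose the levels in order. Given those below $j$, put

$$\rho_j=2^{-j-2}(r_{j-1}/8)^d,\qquad c_j=(\kappa\rho_j/40)^2,\qquad N_j=2^{B_j},\qquad r_j=\rho_jB_j^{-1/d}.$$

The numbers $\rho_j$ and $c_j$ do not depend on $B_j$, and $r_j\le\rho_j\le r_{j-1}/6$. Take the integer $B_j$ large enough that:

- $N_j>N_{j-1}$, and the last inequality of (7) holds;
- $B_j^{1-1/d}\ge\sqrt d\log N_0$;
- $a_N\le c_j$ for all $N\ge N_j$.

Let $H_j$ be the event that some $i\le N_j$ satisfies both $\ell_i\le3B_j^{1-1/d}$ and $\|m_i-z_j\|\le3r_j$.

Fix the learner's random seed. Compare its run against the full supervisor with its run against the supervisor having only the levels below $j$. By Lemma B.1(ii), the points $m_i$ with $i\le N_j$ agree up to and including the first entry into $\mathbb B(z_j,3r_j)$. Since $\ell_i$ is nondecreasing, $H_j$ is the same event in the two runs. The second run does not depend on $z_j$ or on later levels.

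In the second run, the points $m_i$ with $\ell_i\le3B_j^{1-1/d}$ are covered by at most $4B_j^{1-1/d}/r_j$ balls of radius $r_j$. For $z_j$ uniform in $\mathbb B(z_{j-1},r_{j-1}/2)$, a comparison of volumes gives

$$\Pr[H_j]\le\frac{4B_j^{1-1/d}}{r_j}\Big(\frac{8r_j}{r_{j-1}}\Big)^d=4\rho_j^{\,d-1}\Big(\frac8{r_{j-1}}\Big)^d\le2^{-j}.$$

Fix a value of $z_j$ for which $\Pr[H_j]\le2^{-j}$ over the seed alone. This defines the supervisor. Part (c) follows from Lemma B.1.

Consider a run on which $R_N=o(N)$, $\ell_{N_j}\le3B_j^{1-1/d}$, and $H_j$ fails. Then $\|m_{N_j}-z_j\|>3r_j$. Lemma B.1(iii) gives an $N>N_j$ with

$$R_N\ge c_jNB_j^{-2/d}\ge c_jN/(\log N)^{2/d}. \tag{8}$$

For (a), take $c=c_1<1$, which depends only on $d$ and $\kappa$. With probability at least $1/2$, the event $H_1$ fails. If $R_N>N/(\log N)^{2/d}$ for some $N\ge N_0$, we are done. Otherwise Lemma B.2 gives $\ell_{N_1}\le3B_1^{1-1/d}$, and (8) applies with $j=1$.

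For (b), the Borel–Cantelli lemma shows that almost surely only finitely many $H_j$ occur. If $R_N>N/(\log N)^{2/d}$ infinitely often, we are done. Otherwise Lemma B.2, with a threshold depending on the run, gives $\ell_{N_j}\le3B_j^{1-1/d}$ for all large $j$. Then (8) applies for all large $j$, and $c_j\ge a_N$ at the round $N$ it provides. ∎

### B.3 Proof of Theorem 4.4

Run the learner against $\psi_i=m_i$, and suppose that $m_i$ converges with probability greater than $q$. Let $X$ be the closure of $\{m_i:i\ge1\}$. When the sequence converges, $X$ is countable. An independent uniform point $z\in\mathbb B(z_0,1/4)$ then almost surely has positive distance from $X$. By Fubini's theorem, there are a fixed $z$ and a radius $0<r\le1/12$ such that the event $E=\{\mathrm{dist}(z,X)>3r\}$ has probability greater than $q$.

Take a ring supervisor with $z_j=z$ and $r_j=6^{1-j}r$. Choose the $N_j$ to satisfy (7), with $\omega(N)<(\kappa r/40)^2N$ for all $N>N_1$.

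For seeds in $E$, Lemma B.1(ii) shows that the run against this supervisor agrees with the original run through round $N_1$. In particular $\|m_{N_1}-z\|>3r$. If $R_N\le\omega(N)$ held for all $N$, Lemma B.1(iii) would give an $N>N_1$ with $R_N>\omega(N)$. So the guarantee fails on $E$, which contradicts $\Pr[E]>q$. ∎

## C Lower Bounds at a Known Horizon

### C.1 Discrete Fixed Points

Let $h=1/(n-1)$ and $\Gamma=\Theta\cap(h\mathbb Z)^d$. A *Brouwer function* is a map $\chi$ that assigns to each point of $\Gamma$ either zero or a signed coordinate vector, subject to two conditions:

- $x+h\chi(x)\in\Gamma$ for all $x\in\Gamma$.
- No two vertices of a grid cube have opposite nonzero values.

We use the following result, rescaled to this grid.

**Theorem C.1 (Chen and Teng [15, Theorem 2.2]).** *For each $d\ge2$ there is $\mu_d>0$ such that the following holds for all sufficiently large $n$. Every randomized algorithm that finds a zero of every Brouwer function makes at least $\mu_dn^{d-1}$ queries in expectation on some such function.*

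A proposed zero can be checked, and a failed attempt can be repeated independently. Therefore an algorithm limited to $Q<\mu_dn^{d-1}/2$ queries fails to query a zero with probability at least $1/2$ on some $\chi$.

Let $\hat\chi$ be the multilinear interpolant of $\chi$, and put $v=\kappa h\hat\chi/(2\sqrt d)$. Each partial derivative of $\hat\chi$ has norm at most $2/h$, so $v$ is $\kappa$-Lipschitz. Also $\|v\|\le h$. By convexity, $x+\lambda v(x)\in\Theta$ for all $\lambda\in[0,1]$.

In a cube with no zero vertex, the vertex values cannot cancel. There $\|\hat\chi\|_1=1$, and so

$$\|v\|\ge\kappa h/(2d). \tag{9}$$

### C.2 Proof of Theorem 4.3(b)

For a mixture $p=\int p_\theta\,\nu(d\theta)$, define its *spread* by $\sigma(p)=\int\|\theta-m(p)\|_1\,\nu(d\theta)$.

We first check that $\sigma$ is a well-defined Lipschitz function of $p$. For $y\in[0,1]$, the density of the $k$th coordinate of $s_2$ at $y-4d$ is $\nu(\theta^{(k)}\le y)/(8d)$. For mixtures $p$ and $p'$, the distribution functions of the $k$th marginals of $\nu$ and $\nu'$ are therefore within $8d\|p-p'\|_1$ in $L^1$. This $L^1$ distance is the Wasserstein distance between the marginals, and mean absolute deviation is 2-Lipschitz for that distance. Summing over $k$ gives $|\sigma(p)-\sigma(p')|\le16d^2\|p-p'\|_1$.

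Now set

$$\Psi(p)=m(p)+\big(1-\sigma(p)/h\big)_+\,v(m(p)),\qquad\psi_i=\Psi(\bar p_i).$$

Since $\|v\|\le h$, this map has Lipschitz constant at most $2\cdot5d^2+16d^2=26d^2$.

We simulate the learner with few queries to $\chi$. Write $\sigma_i=\sigma(\bar p_i)$, and call round $i$ *informative* if $\sigma_i<h$. In any other round $\psi_i=m_i$, and no query is needed. If $i\le i'\le2i$ and $i'$ is informative, then

$$\|m_i-m_{i'}\|_1\le\frac1i\sum_{k\le i}\|\theta_k-m_{i'}\|_1\le2\sigma_{i'}<2h .$$

So in each block $[2^{b-1},2^b)$, all informative means lie within $2h$ of the first one. Their labels depend on at most $7^d$ values of $\chi$. After round $N$, also query the vertices of a cube containing $m_N$. The total number of distinct queries is at most $Q=7^d(2+\log N)$.

Choose $n=O((\log N)^{1/(d-1)})$, large enough for Theorem C.1 and with $\mu_dn^{d-1}>2Q$. Then for some $\chi$, with probability at least $1/2$, the final cube has no zero vertex. On that event there are two cases.

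- If $\sigma_N\ge h/2$, then $V_N/N\ge\sigma_N^2/d\ge h^2/(4d)$.
- If $\sigma_N<h/2$, then (9) gives $\|m_N-\psi_N\|\ge\kappa h/(4d)$.

In either case (2) gives $R_N\ge N(\kappa h/(4d))^2\ge cN/(\log N)^{2/(d-1)}$. ∎

### C.3 Proof of Theorem 4.3(c)

Take $F(x)=x+v(x)$, which has gain at most $1+\kappa$, and let $\psi_i=F(m_i)$. For every learner,

$$\ell_N\le\sum_{i<N}\frac{\sqrt d}{i+1}\le\sqrt d\log N .$$

The points $m_1,\dots,m_N$ are thus covered by at most $1+n\sqrt d\log N$ balls of radius $h$. Querying the vertices of a cube containing each $m_i$ simulates the run with at most $Q=5^d(1+n\sqrt d\log N)$ distinct queries.

For $d\ge3$ we can choose a sufficiently large $n=O((\log N)^{1/(d-2)})$ with $\mu_dn^{d-1}>2Q$. For some $\chi$, the final cube has no zero vertex with probability at least $1/2$. On that event (2) and (9) give $R_N\ge N(\kappa h/(2d))^2$. ∎

## D Proof of Proposition 5.1

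(a) Let $z$ be the fixed point of $F$, and put $\Delta_i=\|m_i-z\|$ and $a=(1-\rho)/2$. The greedy rule gives

$$(i+1)\Delta_{i+1}\le(i+\rho)\Delta_i+i^{-1/2}.$$

We have $(i+1)^{1-a}\ge i^{1-a}+(1-a)(i+1)^{-a}$, as well as $\rho<1-a$ and $a<1/2$. So for all large $i$ and every $M\ge1$, the bound $\Delta_i\le Mi^{-a}$ implies $\Delta_{i+1}\le M(i+1)^{-a}$. Choosing $M$ to cover the initial rounds gives $\|\psi_i-z\|=O(i^{-a})$. Hence $R_N=O(N^{1-2a})=O(N^\rho)$.

(b) Wait for $\lceil h^{-2}\rceil$ rounds. A single round then gives a reading of $\Phi$ with error $O(h)$. Read all $O(h^{-d})$ vertices of a grid of mesh $h$ on $U_0$, and commit to the vertex with the smallest reading. Since $\Phi$ has a zero in $U_0$, this vertex has $\|\Phi\|=O(h)$. By (3), the regret is $O(h^{-d}+Nh^2)$. Take $h$ of order $N^{-1/(d+2)}$. ∎
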